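# The Speed–Accuracy–Memory Trade-off of Learning Automata for Stochastic Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning Automata (LA) for the Stochastic Non-linear Fractional Equality Knapsack (NFEK) problem are compared by their accuracy, speed of adaptation and size. We determine which combinations of the three are possible, up to a subpolynomial factor. We consider any fixed number $n$ of materials, randomized automata, and Lipschitz reward probabilities that decrease at least linearly through an interior optimum. Suppose that an automaton may accumulate squared error $\varepsilon^2$ per step, plus $R$ at the start and for each switch of the environment. With $\delta=\min\{1,\varepsilon\sqrt R\}$, it needs on the order of

$$\max\{\varepsilon^{-2},\ \varepsilon^{-(n-1)}\delta^{-1}\}$$

states. In static environments the corresponding number is $\max\{\varepsilon^{-(n-1)},\varepsilon^{-2}\delta^{-(n-2)}\}$. The lower bounds hold for all $R\ge1$. A new automaton attains them within a factor $\varepsilon^{-o(1)}$ whenever $R$ exceeds that factor. Consequently, with one switch per $L$ steps, mean squared error $L^{-1+o(1)}$ takes $(n/2+o(1))\log_2L$ bits of memory. In contrast, no tuning of the continuous automaton of Yazidi and Hammer improves on the order $L^{-1/2}$.

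**Keywords** Learning Automata, Stochastic Non-linear Fractional Equality Knapsack, Resource Allocation, Finite Memory, Dynamic Environments.

## 1 Introduction

In the Stochastic NFEK problem [7, 17], a unit of capacity is divided among $n\ge2$ materials. The aim is to

$$\text{maximize } f(x)=\sum_{i=1}^n\int_0^{x_i}p_i(u)\,du\qquad\text{subject to } \sum_{i=1}^n x_i=1,\quad x_i\ge0,$$

where the non-increasing functions $p_i:[0,1]\to[0,1]$ are unknown. We use the feedback model of [17]. At each step the learner plays an allocation $x$, draws an action $i$ with probability $x_i$, and observes a response $v\in\{0,1\}$ with mean $p_i(x_i)$. The standard application is web polling, where $x_i$ is the polling frequency of page $i$.

Fix $n$ and constants $0<\beta\le1/(4n)$, $0<\mu\le1/8$ and $\Lambda\ge1$, all known to the designer. An environment is *regular* if each $p_i$ is $\Lambda$-Lipschitz and there are an allocation $x^*$ and a number $\lambda$ such that

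$$x_i^*\ge2\beta,\qquad p_i(x_i^*)=\lambda,\qquad |p_i(u)-\lambda|\ge\mu|u-x_i^*|\quad\text{for all } i,u.$$

The benchmark $p_i(u)=0.7e^{-iu}$ of [17] is regular for suitable constants. The *loss* of playing $x$ is the squared Euclidean distance $\|x-x^*\|^2$. The lost value $f(x^*)-f(x)$ lies between $\mu/2$ and $\Lambda/2$ times the loss.

An *automaton* has a finite set of states, an initial distribution, and an allocation $x(s)$ for each state $s$. Its next state is drawn from a time-invariant distribution that depends on $(s,i,v)$. We count states only, and do not charge for randomness or for describing the transition rule.

A scheme is an *$(\varepsilon,R)$-tracker* if, for every $T$ and every sequence of regular environments with $m$ switches,

$$E\sum_{t<T}\|x(t)-x^*(t)\|^2\ \le\ \varepsilon^2T+(m+1)R. \tag{1}$$

The number, times and sizes of the switches are unknown. The scheme is an *$(\varepsilon,R)$-learner* if (1) holds for $m=0$. Thus $\varepsilon$ measures steady-state accuracy, and $R$ measures the cost of adapting.

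Yazidi and Hammer [17] observed a conflict between speed and accuracy in two particular automata, and compared their complexity and peak performance. We ask the underlying question for all automata: how many states does a given pair $(\varepsilon,R)$ require?

Throughout, $d=n-1$. The positive constants $c,C,\varepsilon_0$, and those implicit in $O(\cdot)$, depend only on $n,\beta,\mu,\Lambda$.

## 2 Learning and Tracking with Finite Memory: State-of-the-Art

Finite-state learning goes back to Tsetlin [15] and to Hellman and Cover [9]. For estimating the bias of one coin with $S$ states, Leighton and Rivest [11] proved that the steady-state mean squared error is $\Omega(1/S)$. This order is attained by the randomized counter of Samaniego [14] and by the deterministic machine of Berg, Ordentlich and Shayevitz [2]. These results concern one fixed parameter and do not charge for errors made while learning. The survey [3] covers related problems.

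Without a memory limit, much is known about cumulative loss. Fontaine, Mannor and Perchet [5] obtain polylogarithmic regret for static, strongly concave resource allocation with noisy gradients. Gafni, Iyengar and Zeevi [6] study the cumulative squared error of tracking a piecewise constant mean. For changing convex losses, Hazan and Seshadhri [8] run $O(\log T)$ learners in parallel. Lu and Hazan [12] reduce this number to $O(\log\log T)$, at the cost of a small power of $T$ in the regret. We know of no earlier result that determines the number of states jointly with $\varepsilon$ and $R$ for this problem.

### 2.1 The H-TRAA and CMLS Solutions

The Hierarchy of Twofold Resource Allocation Automata (H-TRAA) of Granmo and Oommen [7] places a counter of resolution $N$ at each internal node of a binary tree. When $n$ is a power of two, it has $N^{n-1}$ states.

The Continuous Multi-action Learning Automata Solution (CMLS) [17] stores a real vector. After action $i$ and response $v$, it sets

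$$x(t+1)=x(t)+\theta v\,(b_i-x(t)).$$

Here $b_i$ has the entry $1-dx_{min}$ in position $i$ and $x_{min}\le 1/n$ elsewhere, and $x(0)$ is a fixed point in the convex hull of the $b_i$. The guarantees in [7, 17] are asymptotic in the tuning parameters.

### 2.2 Contributions of this Paper

Put $\delta=\min\{1,\varepsilon\sqrt R\}$ and

$$\Phi_{\rm stat}=\max\{\varepsilon^{-d},\ \varepsilon^{-2}\delta^{-(d-1)}\},\qquad \Phi_{\rm dyn}=\max\{\varepsilon^{-2},\ \varepsilon^{-d}\delta^{-1}\}.$$

Let $H(\varepsilon)=\exp\big(C\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)\big)$, which is $\varepsilon^{-o(1)}$. For regular environments and $\varepsilon\le\varepsilon_0$, we prove the following.

1. For $R\ge1$, every $(\varepsilon,R)$-learner has at least $c\Phi_{\rm stat}$ states, and every $(\varepsilon,R)$-tracker has at least $c\Phi_{\rm dyn}$ states (Theorems 3 and 4).
2. For $R\ge H(\varepsilon)$, both bounds are attained within the factor $H(\varepsilon)$ (Theorem 1).
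3. Hence, for $n\ge4$ and $R=\varepsilon^{-b}$ with $0<b<2$, tracking needs polynomially more states than learning. For $n=2,3$ the two exponents agree.
4. We determine the best error of an $S$-state automaton under one switch per $L$ steps, up to a factor $L^{o(1)}$ (Corollary 1). The CMLS is polynomially worse than the best automaton of polynomial size.

### 2.3 Paper Organization

Section 3 presents and analyzes the new automaton. Section 4 proves the lower bounds and compares peak performance. Section 5 concludes.

## 3 A Forget-and-Recall Solution to Resource Allocation

### 3.1 The Need for a New Solution

For an allocation $z$, define the *linear environment*

$$p_i^z(u)=\tfrac12+\tfrac14(z_i-u).$$

It is regular, with optimum $z$, if all $z_i\ge1/(2n)$. Let $o$ be the uniform allocation, and let $D$ be the set of allocations within $1/(4n)$ of $o$. Letting $T\to\infty$ in (1) shows that every $z\in D$ lies within distance $\varepsilon$ of the set of allocations that a learner can play.

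**Proposition 1** *If the CMLS, with any $\theta$ and $x_{min}$, is an $(\varepsilon,R)$-learner with $\varepsilon\le\varepsilon_0$, then $\varepsilon^2R\ge c$.*

*Proof* The CMLS stays in the convex hull of the $b_i$, so the preceding remark gives $\|b_i-o\|\ge c$. In the environment $p^o$, the mean direction of motion $\sum_ix_ip_i(x_i)(b_i-x)$ is Lipschitz in $x$ and vanishes at $o$. Also,

$$\sum_ix_ip_i(x_i)\|b_i-x\|^2\ge c-\|x-o\|^2.$$

Thus $e_t=E\|x(t)-o\|^2$ satisfies $e_{t+1}\ge(1-C\theta)e_t+c\theta^2$. Averaging over $t$ gives $\varepsilon^2\ge c\theta$.

Next, choose $z\in D$ at distance at least $1/(4n)$ from $x(0)$. A step moves $x$ by at most $2\theta$. In $p^z$, each of the first $\lceil1/(16n\theta)\rceil$ steps therefore has loss at least $1/(64n^2)$. Hence $R\ge c/\theta$. ∎

The CMLS is thus confined to the range where $\delta$ is of order one.

### 3.2 Overview of the Solution

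Storing an allocation to accuracy $\varepsilon$ takes $\varepsilon^{-d}$ states. Comparing two probabilities to that accuracy takes a counter with about $1/\varepsilon$ states. Our Forget-and-Recall Automaton (FRA) avoids holding both in full at once.

Before a fine measurement, it discards leading digits of its allocation and keeps the trailing digits. It later recovers the leading digits by coarser measurements, which need smaller counters. Forgetting more digits saves states but increases the loss. To notice a switch during a long measurement, it runs short tests whenever the low digits of the counter are empty.

Several ingredients have precedents. Counters serve as tests in [9, 15], and tests are nested inside an estimator in [2]. Recovering a number from a residue and a coarse estimate is the binning idea of source coding, used for estimation in [16] and related to phase estimation [10]. Checking for changes at randomly chosen scales follows Auer, Gajane and Ortner [1].

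### 3.3 Details of the FRA Solution

Let $k$ be a sufficiently large integer, and put

$$B=2^k,\qquad M=k^3,\qquad r_j=B^{-j}\quad(j\in\mathbb Z).$$

Let $X_\beta$ be the set of allocations with all coordinates at least $\beta$. The construction also uses integers $0\le a_j\le j$, for $1\le j\le k$, which are chosen in Section 3.3.4.

We describe the FRA as a program. A state is the content of the retained variables, including the call stack, at a moment when an allocation is played. We include all states reachable under some sequence of responses and random choices. Computation between two plays belongs to the transition rule.

#### 3.3.1 Guarded comparisons

A comparison has an *anchor* $y\in X_\beta$ and an integer *guard depth* $G$. A *query* is a tuple $Q=(i,u,i',u',\omega)$ with $u,u'\in[\beta,1]$ and $|\omega|\le1$. Its *gap* is

$$\gamma(Q)=p_i(u)-p_{i'}(u')-\omega .$$

Write $Q_i=(i,y_i,n,y_n,0)$. To *sample* $(i,u)$, set coordinate $i$ of $y$ to $u$ and rescale the others proportionally. Play this allocation until action $i$ is drawn, and take the response. The allocation played is within $2|u-y_i|$ of $y$.

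- **Toss$_0(Q)$.** Sample $(i,u)$ and $(i',u')$, obtaining $v$ and $v'$. Return $+1$ with probability $(2+v-v'-\omega)/4$, and $-1$ otherwise.
- **Toss$_g(Q)$, $g\ge1$.** Start a counter at $0$. Repeatedly run Guard$_{g-1}$ and then add Toss$_{g-1}(Q)$ to the counter. When the counter reaches $\pm B$, return its sign.
- **Guard$_g$.** If $g>G$, do nothing. Otherwise, for each $i\le d$, run Toss$_g(Q_i)$ $M$ times, and raise an *alarm* if the $M$ results are all equal.

An alarm aborts the outermost Toss.

#### 3.3.2 Measuring one material

**Probe$_j(x,i,P)$** takes $x\in X_\beta$, a material $i$ and a modulus $P\ge r_j$. Put $a=a_j$. Fix an $r_a$-net of $X_\beta$ with $O(B^{da})$ points, and let $y$ be the net point nearest to $x$. Here and below, ties are broken by a fixed rule.

Let $u_l$ be $x_i$ rounded up to a multiple of $r_l$. Then $u_l$ determines $u_{l-1}$. Define

$$D_l=p_i(u_l)-p_i(u_{l-1})\quad(a<l\le j+1),\qquad D_a=p_i(u_a)-p_n(y_n).$$

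For $l=j+1,j,\dots,a$, the procedure does the following.

1. It forgets everything about $x$ except $y$ and $u_l$.
2. It estimates $D_l$ by bisecting $[-r_{l-2},r_{l-2}]\cap[-1,1]$ down to width $r_{j+1}$. Each comparison of $D_l$ with a midpoint $\omega$ is one Toss$_{j+2}$, with anchor $y$ and $G=a-3$. An aborted toss counts as $+1$.
3. It rounds the estimate to a multiple of $P/k^2$ and adds it, modulo $P$, to an accumulator that starts at $0$.

It then returns the accumulator.

#### 3.3.3 Forgetting and recalling

Let $Z_j$ be the set of points of $X_\beta$ whose coordinates are multiples of $r_j/k$. For a vector $w$, let $[w]_j$ be the point of $Z_j$ nearest to the projection of $w$ onto $X_{2\beta}$. Then

$$\|[w]_j-x^*\|\le\|w-x^*\|+\sqrt n\,r_j/k. \tag{2}$$

**Recall$_l(x)$**, for $x\in Z_j$ and $l\le j$, retains only the residues of the coordinates of $x$ modulo $8r_l$. These take at most $(8kB^{j-l})^d$ values. It runs Locate$_l$, and returns the point of $Z_j$ with those residues that is nearest to the result.

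**Locate$_0$** returns $o$. Let $\pi$ be the orthogonal projection onto vectors of sum zero, and put $\alpha=\mu/\Lambda^2$ and $\kappa=\mu^2/(4\Lambda^2)$. For $j\ge1$, **Locate$_j$** is as follows.

1. Set $x\leftarrow[\text{Locate}_{j-1}]_j$ and $h\leftarrow2r_{j-1}$.
2. While $h>r_j$:
   - for $i=1,\dots,n$, set $V_i\leftarrow\text{Probe}_j(\text{Recall}_{j-1}(x),\,i,\,8\Lambda h)$;
   - let $\hat w_i\in[-4\Lambda h,4\Lambda h)$ be congruent to $V_i-V_n$ modulo $8\Lambda h$;
   - set $x\leftarrow[\text{Recall}_{j-1}(x)+\alpha\pi\hat w]_j$ and $h\leftarrow(1-\kappa)h$.
3. Return $x$.

While allocations are being played, Locate$_j$ retains $x$ only modulo $8r_{j-1}$. Its last assignment and its return occur in the same transition, so it returns $x$ in full.

#### 3.3.4 The two automata

Fix $q\in\{0,\dots,k-1\}$ and put $J=k-q$.

The **static FRA** uses $a_j=\max\{0,j-q\}$. It runs Locate$_k$ and then plays the result forever.

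The **dynamic FRA** uses $a_j=\min\{j,J\}$. In its *idle* mode it holds a point $x\in Z_k$, initially arbitrary, and repeats Toss$_{J-1}(Q_1)$ with anchor $x$ and $G=J-2$. Every idle step therefore plays $x$.

A *refresh at level $j$* sets $x\leftarrow\text{Recall}_j(x)$ and then restarts the idle mode. After each idle step, a lottery selects a refresh at level $j\in\{J,\dots,k\}$ with probability

$$\nu_j=B^{-2(j+q)}.$$

If the lottery selects none and an alarm has been raised, the automaton refreshes at level $J$.

### 3.4 The Formal Analysis of the FRA

Write $A\lesssim A'$ for $A\le k^{Ck}A'$. In particular, $B\lesssim1$ and $(k^{C})^k\lesssim1$. A probability is *negligible* if it is at most $2^{-ck^3}$. It remains negligible when multiplied by $B^{O(k)}$. In Lemmas 1–3 the environment is fixed and regular.

#### 3.4.1 The comparisons

**Lemma 1** *Let $0\le g\le k+2$, $G<g$ and $\Delta=\|y-x^*\|$.*

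*(a) Given $y$ and $Q$, Toss$_g$ has $\lesssim B^g$ states. From any of them, its expected remaining duration is $\lesssim B^{2g}$.*

*(b) Suppose $\Delta\le r_{G+1}$. Each newly started guard raises its own alarm with negligible probability. Except with negligible probability, a new Toss$_g(Q)$ is not aborted and, if $|\gamma(Q)|\ge r_{g-1}$, returns the sign of $\gamma(Q)$.*

*(c) Suppose $\Delta>r_{G-1}$. From any state, the expected remaining duration of Toss$_g$ is $\lesssim\Delta^{-2}$. If Toss$_g$ is repeated indefinitely, the expected time until an alarm is also $\lesssim\Delta^{-2}$.*

*Proof* Consider the process in which alarms are recorded but ignored. The real process is this one stopped at its first alarm.

(a) The stack has one frame per level. A frame holds a counter and the progress of a guard, so it has at most $k^CB$ values. The query at each level is determined by $Q$ and the enclosing frames. This proves the state count.

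A walk with i.i.d. $\pm1$ steps leaves $(0,2B)$ in at most $4B^2$ expected steps, from any start. Indeed, after reflection its drift is nonnegative, so its square gains at least $1$ per step in expectation. Let $t_g$ be the supremum of the expected remaining duration over queries and states. Then $t_0\le2/\beta$ and

$$t_g\le(4B^2+1)(dM+1)\,t_{g-1}.$$

Hence $t_g\lesssim B^{2g}$.

(b) Toss$_0$ returns $+1$ with probability $1/2+\gamma/4$. By the gambler's ruin formula, each level multiplies the log-odds by $B$. The log-odds of Toss$_g$ are therefore

$$B^g\ln\frac{2+\gamma}{2-\gamma}. \tag{3}$$

Their absolute value is at least $B^g|\gamma|$, and is at most $2B^g|\gamma|$ when $|\gamma|\le1$. If $|\gamma|\ge r_{g-1}$, the wrong sign has probability at most $e^{-B}$.

We have $|\gamma(Q_i)|\le2\Lambda\Delta$. In a guard of level at most $G$, the log-odds of each toss thus have absolute value at most $4\Lambda/B\le\ln3$. Its alarm probability is at most $2d(3/4)^M$. At most $k+2$ guards start per time step, so (a) and a union bound finish the proof.

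(c) Some coordinate of $y-x^*$ has absolute value at least $\Delta/\sqrt n$, and another has the opposite sign. By regularity, two of the values $p_i(y_i)$ differ by at least $\mu\Delta/\sqrt n$. So $|\gamma(Q_i)|\ge\mu\Delta/(2\sqrt n)$ for some $i\le d$.

Let $l$ be the least integer with $\Delta>r_{l-1}$. Then $1\le l\le G$ and $B^{2l}\le B^4\Delta^{-2}$. Moreover, $B^l|\gamma(Q_i)|\ge\ln(2M)$. By (3), a complete Guard$_l$ raises an alarm with probability at least $1/2$.

Toss$_g$ is a concatenation of calls to Toss$_{l+1}$. It is therefore a concatenation of blocks, each consisting of one Guard$_l$ and one Toss$_l$. Given the past, each block has expected duration $\lesssim B^{2l}$. After the current block, the expected number of blocks started up to the first alarm is at most two. ∎

#### 3.4.2 The measurements

**Lemma 2** *Given $i$ and $P$, Probe$_j$ has $\lesssim B^{(d-1)a_j+2j}$ states. From any state, its expected remaining loss is $\lesssim B^{2(j-a_j)}$. If it is started with $\|x-x^*\|\le2r_{j-1}$, then except with negligible probability it returns*

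$$p_i(x_i)-p_n(y_n)+O(P/k)\pmod P .$$

*Proof* Write $a=a_j$. Since $|u_l-y_i|\le2r_a$, the variables retained at stage $l$ have the following ranges.

| Variable | Number of values |
|---|---|
| anchor $y$ | $O(B^{da})$ |
| point $u_l$, given $y$ | $O(B^{l-a})$ |
| bisection interval | $O(B^{j+3-l})$ |
| state of the toss | $\lesssim B^{j}$ |
| stage and accumulator | $O(k^3)$ |

Their product gives the state count, in which $l$ cancels.

There are $O(k^3)$ tosses, and every play is within $4r_a$ of $y$. If $\Delta\le r_{a-4}$, the loss per step is $\lesssim r_a^2$, and Lemma 1(a) gives the loss bound. Otherwise the loss per step is at most $4\Delta^2$, and by Lemma 1(c) each toss has expected loss $\lesssim1$.

If $\|x-x^*\|\le2r_{j-1}$, then $\Delta\le3r_{a-1}\le r_{G+1}$. Also $|D_l|\le6\Lambda r_{l-1}\le r_{l-2}$ for every $l$, so each bisection starts from an interval containing $D_l$. By Lemma 1(b), except with negligible probability every $D_l$ is estimated within $2r_{j+1}$. Finally,

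$$\sum_lD_l=p_i(u_{j+1})-p_n(y_n).$$

The total error is at most $\Lambda r_{j+1}+(k+2)(2r_{j+1}+P/k^2)=O(P/k)$. ∎

Say that a run of Locate$_l$ *succeeds* if its result is within $r_l$ of $x^*$. When the run inside Recall$_l(x)$ succeeds, two facts hold.

- **(R1)** If $\|x-x^*\|\le2r_l$, then Recall$_l$ returns $x$. Indeed, $x$ is within $3r_l$ of the result of Locate$_l$, and all other points with the same residues are at least $8r_l$ from $x$.
- **(R2)** If $l\ge1$, then for every $x$ the returned point is within $9\sqrt n\,r_l$ of $x^*$. Indeed, some vector of sum one with the stored residues is within $8\sqrt n\,r_l$ of the result of Locate$_l$. That vector lies in $X_\beta$, because $9\sqrt n\,r_l\le\beta$.

**Lemma 3** *For $1\le j\le k$, the number of states of Locate$_j$ is*

$$\lesssim\ \max_{1\le l\le j}B^{\,d(j-l)+(d-1)a_l+2l}.$$

*From any state, its expected remaining loss is $\lesssim\max_{l\le j}B^{2(l-a_l)}$. A new run succeeds except with negligible probability.*

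*Proof* The loop has $O(k)$ iterations. A frame of Locate$_j$ holds the residues of $x$, the loop indices and the $V_i$, and so has at most $k^CB^d$ values. At any play, the stack consists of frames Locate$_j,\dots,$ Locate$_l$ and one Probe$_l$. Lemma 2 now gives the state count. There are at most $(Ck)^k\lesssim1$ probes in total, whatever the responses, and this gives the loss bound.

Locate$_0$ always succeeds. For $j\ge1$, we show that the loop preserves $\|x-x^*\|\le h$ as long as its calls to Locate$_{j-1}$ succeed and its probes are accurate. Initially this holds by (2).

In an iteration, (R1) shows that every Recall returns the same $x$. All $n$ probes therefore use the same anchor, and $p_n(y_n)$ cancels in $V_i-V_n$. Since $|p_i(x_i)-p_n(x_n)|\le2\Lambda h$, we obtain

$$\hat w_i=p_i(x_i)-p_n(x_n)+O(h/k).$$

Put $w_i=p_i(x_i)-\lambda$. Then $\pi\hat w=\pi w+O(h/k)$, and regularity gives

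$$\langle\pi w,x-x^*\rangle\le-\mu\|x-x^*\|^2,\qquad\|\pi w\|\le\Lambda\|x-x^*\|.$$

Hence $\|x+\alpha\pi w-x^*\|\le\sqrt{1-4\kappa}\,h\le(1-2\kappa)h$. The measurement and rounding errors total $O(h/k)\le\kappa h$, so the invariant is preserved. The loop ends with $h\le r_j$.

The failure probabilities thus satisfy $\phi_j\le Ck(\phi_{j-1}+2^{-ck^3})$ with $\phi_0=0$. They are all negligible. ∎

#### 3.4.3 Main theorem

**Theorem 1** *Let $\varepsilon\le\varepsilon_0$ and $R\ge H(\varepsilon)$. For regular environments, there are an $(\varepsilon,R)$-learner with at most $H(\varepsilon)\Phi_{\rm stat}$ states and an $(\varepsilon,R)$-tracker with at most $H(\varepsilon)\Phi_{\rm dyn}$ states.*

*Proof* The argument has four parts.

**Part 1: The static FRA.** Consider the exponent in Lemma 3 with $j=k$. For $l\le q$ it is $dk-(d-2)l\le\max\{dk,2k\}$. For $l\ge q$ it is $dk+l-(d-1)q\le2k+(d-1)J$. Holding the result takes $|Z_k|\lesssim B^{dk}$ states. So the total is

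$$\lesssim\max\{B^{dk},\ B^{2k+(d-1)J}\}. \tag{4}$$

By Lemma 3, the expected loss over $T$ steps is $\lesssim B^{-2k}T+B^{2q}$. This includes the event that Locate$_k$ fails, whose probability is less than $B^{-2k}$.

**Part 2: The size of the dynamic FRA.** The idle mode has $\lesssim B^{dk+J}$ states. A refresh at level $j$ holds one of $\lesssim B^{d(k-j)}$ residues while running Locate$_j$. The exponents to consider are therefore $d(k-l)+(d-1)a_l+2l$ for $l\le k$.

For $l\le J$ the exponent is $dk+l$. For $l\ge J$ it is $dk+(d-1)J-(d-2)l$, which is at most $dk+J$ if $d\ge2$ and at most $2k$ if $d=1$. So the total is

$$\lesssim\max\{B^{2k},\ B^{dk+J}\}. \tag{5}$$

**Part 3: The loss of the dynamic FRA.** Put $T_0=B^{2(k+q)}$. We claim that, from *any* state and in a fixed regular environment, the expected loss over $T_0$ steps is $\lesssim B^{2q}$.

Call $x$ *$j$-good* if $\|x-x^*\|\le9\sqrt n\,r_j$. By (R2), a successful refresh at a level $l\ge j$ makes $x$ $j$-good. By (R1), a successful refresh at a level $l<j$ leaves a $j$-good point unchanged. Thus successful refreshes never destroy $j$-goodness.

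Call a refresh *new* if it begins during the $T_0$ steps. A *failure* is an unsuccessful new refresh, or an alarm in the idle period following a successful new refresh. Such a period has a $J$-good anchor, so Lemma 1(b) applies to it. By that lemma and Lemma 3, a failure has negligible probability. Since each step has loss at most $2$, the expected loss after the first failure is at most $1$.

The loss up to the first failure has five sources.

1. A refresh already in progress at the start has expected loss $\lesssim B^{2(k-J)}=B^{2q}$, by Lemma 3.
2. The lottery selects level $j$ at most $\nu_jT_0$ times in expectation. These refreshes cost $\lesssim\nu_jT_0B^{2(j-J)}=B^{2q}$.
3. Only the first new refresh can be caused by an alarm. It costs $\lesssim1$.
4. In the idle steps before the first new refresh, $\Delta=\|x-x^*\|$ is constant. If $\Delta>r_{J-3}$, these steps cost $\lesssim1$ by Lemma 1(c). Otherwise they cost at most $r_{J-3}^2/\nu_J\lesssim B^{2q}$.
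5. In later idle steps, $x$ is $J$-good. For $J\le j<k$, the expected number of these steps at which $x$ is $j$-good but not $(j+1)$-good is at most $1/\nu_{j+1}$. They cost $\lesssim r_j^2/\nu_{j+1}\lesssim B^{2q}$. The steps at which $x$ is $k$-good cost $\lesssim r_k^2T_0=B^{2q}$.

Summing over the at most $k$ levels proves the claim.

Now cut a run of $T$ steps with $m$ switches into at most $T/T_0+m+1$ intervals, each with a fixed environment and length at most $T_0$. The claim applies to each interval, conditionally on its initial state. The total expected loss is therefore

$$\lesssim B^{-2k}T+(m+1)B^{2q}. \tag{6}$$

**Part 4: The parameters.** Let $k^{C_0k}$ bound the factors hidden in the two loss bounds. Among the sufficiently large $k$, take the least with $k^{C_0k}2^{-2k^2}\le\varepsilon^2$. Then $B^k\lesssim1/\varepsilon$ and $k=O(\sqrt{\log(1/\varepsilon)})$. All hidden factors are thus at most $H(\varepsilon)$, if the constant in $H$ is large enough.

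Take the largest $q\le k-1$ with $k^{C_0k}B^{2q}\le R$. It is nonnegative because $R\ge H(\varepsilon)$. Then (1) holds. Either $J=1$ or $\sqrt R\lesssim B^q$, and in both cases $B^J\lesssim1/\delta$. Substituting in (4) and (5) completes the proof. ∎

## 4 Matching Lower Bounds

### 4.1 Preliminaries

An automaton in a fixed environment is a Markov chain $(s_t)$. Suppose that, at the allocation $x(s)$, two environments have response probabilities in $[1/8,7/8]$ that differ by at most $\varphi$. Then the two transition rows of $s$ satisfy

$$\text{entrywise ratio in }[e^{-8\varphi},e^{8\varphi}],\qquad\text{Kullback–Leibler divergence}\le10\varphi^2. \tag{7}$$

Both bounds hold for the pair $(i,v)$, and they are preserved by the transition rule.

We use the following case of the all-minors matrix tree theorem.

**Theorem 2 (see Chaiken [4])** *Let $A$ be a finite set and $\partial$ an extra vertex. Give each edge from $s\in A$ to a different vertex $s'\in A\cup\{\partial\}$ a weight $w(s,s')\ge0$, with $w(s,\partial)>0$. Let $W$ be the $A\times A$ matrix with off-diagonal entries $-w(s,s')$ and diagonal entries $\sum_{s'}w(s,s')$. Then $(W^{-1})_{ss'}=F_{ss'}/F$.*

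*Here $F$ sums the product of the edge weights over all acyclic choices of one outgoing edge for each vertex of $A$. The sum $F_{ss'}$ is defined in the same way for $A\setminus\{s'\}$, restricted to choices in which the path from $s$ ends at $s'$.*

Leighton and Rivest [11] used tree formulas for finite-memory lower bounds. The next lemma is a form of the entrywise perturbation argument of O'Cinneide [13]. For $h\ge1$, let $\tau_h$ be independent of the chain, with $\Pr(\tau_h>t)=(1-1/h)^t$ for $t\ge0$. Its mean is $h$.

**Lemma 4** *Let $K,K'$ be transition matrices and let $A,U$ be sets of states. Suppose that their rows indexed by $A$ agree, except for $N$ rows whose entrywise ratios lie in $[e^{-\gamma},e^\gamma]$. Let $Y$ count the times $t<\tau_h$ at which $s_0,\dots,s_t\in A$ and $s_t\in U$. For any common initial distribution,*

$$E_{K'}Y\ge e^{-2N\gamma}E_KY.$$

*Proof* Let $K_A$ be the restriction of $K$ to $A\times A$. The expected visit counts in $A$ are the entries of $(I-(1-1/h)K_A)^{-1}$. Apply Theorem 2 with

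$$w(s,s')=(1-1/h)K(s,s'),\qquad w(s,\partial)=1/h+(1-1/h)K(s,A^c).$$

Each product has at most one factor from each row. Replacing $K$ by $K'$ therefore changes each of $F$ and $F_{ss'}$ by a factor in $[e^{-N\gamma},e^{N\gamma}]$. ∎

In the next two proofs, $\rho=100\varepsilon$, and $p^z$ and $D$ are as in Section 3.1.

### 4.2 Static Environment

**Theorem 3** *For $\varepsilon\le\varepsilon_0$ and $R\ge1$, every $(\varepsilon,R)$-learner for regular environments has $S\ge c\Phi_{\rm stat}$ states.*

*Proof* The balls of radius $\varepsilon$ about the points $x(s)$ cover $D$, so $S\ge c\varepsilon^{-d}$.

For the other term, fix $z\in D$. Obtain $p'$ from $p^z$ by adding $\frac18\max\{0,\rho-|u-z_1|\}$ to $p_1^z(u)$. The environment $p'$ is regular. Equating its marginal values shows that its optimum $z'$ satisfies

$$z_1'-z_1=\frac{\rho}{3+2/d}\ge\frac\rho5.$$

Only states with $|x_1(s)-z_1|<\rho$ are affected by the change. Call such a state *inner* if $\|x(s)-z\|\le10\rho\sqrt R$, and *outer* otherwise. Let $N$ be the number of inner states. Let $K$ and $K'$ be the transition matrices under $p^z$ and $p'$. Let $\tilde K$ use the rows of $K'$ at outer states and those of $K$ elsewhere.

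Put $h=R/\varepsilon^2$. By (1), the expected loss before $\tau_h$ is at most $2R$ in each of the two environments. Let $Y$ count the steps before $\tau_h$ that play within $\rho/10$ of $z$. Under $K$, the expected number of other steps is at most $2R/(10\varepsilon)^2=h/50$. Since $\Pr(\tau_h\ge h/2)\ge1/2$, Markov's inequality gives

$$\Pr\nolimits_K(Y\ge h/4)\ge0.42.$$

Under $K$, the expected number of visits to outer states before $\tau_h$ is at most $1/(50\rho^2)$. By (7) and the chain rule, the divergence of the stopped trajectory under $K$ from that under $\tilde K$ is at most

$$\frac{10(\rho/8)^2}{50\rho^2}=\frac1{320}.$$

Pinsker's inequality bounds the total variation distance by $0.04$. Hence $E_{\tilde K}Y\ge h/16$.

Apply Lemma 4 to $\tilde K$ and $K'$, with $A$ the set of all states and $\gamma=\rho$. Each step counted by $Y$ has loss at least $(\rho/10)^2$ in $p'$, so

$$2R\ge\frac{100}{16}Re^{-2N\rho}.$$

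Thus every $z\in D$ has at least $1/(2\rho)$ inner states. A given state is inner only for a set of $z\in D$ of $d$-dimensional volume $O(\varepsilon\delta^{d-1})$. Integrating over $D$ gives $S\varepsilon\delta^{d-1}\ge c/\varepsilon$. ∎

### 4.3 Dynamic Environment

A state that is shared between two optima leads to a constant loss under at least one of them. An accurate automaton must therefore spend long periods in states private to the current optimum. We show that there must be many such states if it is to notice a switch.

**Theorem 4** *For $\varepsilon\le\varepsilon_0$ and $R\ge1$, every $(\varepsilon,R)$-tracker for regular environments has $S\ge c\Phi_{\rm dyn}$ states. This holds even if (1) is required only for $m\le1$.*

*Proof* Theorem 3 gives $S\ge c\max\{\varepsilon^{-2},\varepsilon^{-d}\}$. Put $\eta=20\rho\sqrt R$. If $\eta>1/(4n)$, then $\delta\ge c$ and we are done. Assume $\eta\le1/(4n)$, so that $\eta=2000\,\delta$.

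Put $h=\lfloor\rho^{-2}\rfloor$. For $z\in D$, let $V_z(s)$ be the expected loss over $h$ steps from state $s$ in $p^z$. Define the *private states* of $z$ by

$$A_z=\{s:\ V_z(s)<1/20\}.$$

**Part 1: Distant optima have disjoint private states.** Let $z,z'\in D$ have distance $\zeta\ge\rho$, and put $h'=\lfloor\zeta^{-2}\rfloor\le h$. Start both chains at the same state $s$. By (7), their laws over $h'$ steps have divergence at most $10(\zeta/4)^2h'\le5/8$. Their total variation distance is therefore less than $0.6$.

Every $x$ satisfies $\|x-z\|^2+\|x-z'\|^2\ge\zeta^2/2$. Hence

$$V_z(s)+V_{z'}(s)\ge0.4\,h'\zeta^2/2\ge1/10,$$

and $A_z\cap A_{z'}=\emptyset$.

**Part 2: The automaton stays in its private states.** Fix $z\in D$. Run $p^z$ for $\lceil R/(\varepsilon^2h)\rceil$ consecutive windows of $2h$ steps. Their total length is at most $4R/\varepsilon^2$. By (1), some window $[t_0,t_0+2h)$ has expected loss at most $3\varepsilon^2h\le3\cdot10^{-4}$.

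Apply the strong Markov property at the first time in $[t_0,t_0+h)$ at which the state is outside $A_z$. The next $h$ steps lie in the window and have expected loss at least $1/20$. Such a time therefore exists with probability at most $0.006$. Also, the expected number of steps in the window that play farther than $\rho$ from $z$ is at most $3\cdot10^{-4}h$.

Measure time from $t_0$, and define $Y$ as in Lemma 4, with $A=A_z$ and $U=\{s:\|x(s)-z\|\le\rho\}$. Since $\Pr(\tau_h>t)\ge1/e$ for $t<h$, under $p^z$ we have

$$EY\ge0.99\,h/e\ge h/4.$$

**Part 3: Few private states cannot detect a switch.** At time $t_0$, switch to $p^{z'}$ with $\|z'-z\|=\eta$. This environment is regular, and the distribution of $s_{t_0}$ is unchanged. By (7) and Lemma 4 with $\gamma=2\eta$, we now have $EY\ge e^{-4|A_z|\eta}h/4$.

Each step counted by $Y$ has loss at least $(\eta-\rho)^2\ge361\rho^2R$. Since $\rho^2h\ge1/2$, applying (1) at the independent horizon $t_0+\tau_h$ gives

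$$45R\,e^{-4|A_z|\eta}\le\varepsilon^2(t_0+h)+2R\le6R.$$

Thus $|A_z|\ge1/(2\eta)$. The set $D$ contains $c\varepsilon^{-d}$ points at mutual distance at least $\rho$. By Part 1, $S\ge c\varepsilon^{-d}/\delta$. ∎

### 4.4 Comparison of Peak Performance

Following the experiments of [17], we compare schemes by their error in a switching environment after tuning. Define the *error at period $L$* of a scheme as its worst expected loss per step, over all $m\ge1$ and all sequences of $mL$ regular environments with fewer than $m$ switches. Let $e(S,L)$ be the infimum of this error over automata with at most $S$ states.

**Corollary 1** *As $L\to\infty$, uniformly in $S$, we have $c\Psi\le e(S,L)\le L^{o(1)}\Psi$, where*

$$\Psi=\frac1L+\frac1S+S^{-2/(n-1)}+(S^2L)^{-1/(n+1)}.$$

*Every tuning of the CMLS has error at least $cL^{-1/2}$ at period $L$.*

*Proof* Suppose that a scheme has error $\sigma$ at period $L$. A run of $T$ steps with $m$ switches can be extended to length $L\max\{\lceil T/L\rceil,m+1\}\le T+(m+1)L$. So the scheme is a $(\sqrt\sigma,\sigma L)$-tracker. Its first step has expected loss at least $c$ in some $p^z$, whence $\sigma L\ge c$.

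If $\sqrt\sigma>\varepsilon_0$, both lower bounds are immediate. Otherwise, Theorem 4 with $R=\max\{1,\sigma L\}$ gives

$$S\ge c\max\{\sigma^{-1},\ \sigma^{-d/2},\ \sigma^{-(d+2)/2}L^{-1/2}\},$$

and so $\sigma\ge c\Psi$. For the CMLS, Proposition 1 gives $\sigma^2L\ge c$.

For the upper bound, put $H_0=H(L^{-1/2})$, $\varepsilon=H_0\sqrt\Psi$ and $R=\varepsilon^2L$. If $\varepsilon>\varepsilon_0$, any automaton suffices. Otherwise $R\ge H_0\ge H(\varepsilon)$ and $\Phi_{\rm dyn}\le S/H_0$. Theorem 1 then supplies an automaton with at most $S$ states and error at most $2\varepsilon^2$. ∎

In particular, error $L^{-1+o(1)}$ is attainable if and only if $S\ge L^{n/2-o(1)}$. For $n\ge3$, the error $L^{-1/2+o(1)}$ already takes only $L^{(n-1)/4}$ states.

## 5 Conclusions and Further Work

For regular Stochastic NFEK environments with any fixed number of materials, we have determined the exponent of the number of states needed for a given accuracy and cost of adaptation. The bound $\varepsilon^2R\ge c$ that limits the CMLS can be overcome with polynomially many states. From four materials onward, watching for changes can require polynomially more states than learning a fixed optimum.

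The results are asymptotic. The factor $H(\varepsilon)$ and the dependence on $n$ are large, and we make no claim about performance at practical resolutions. It remains open whether $H(\varepsilon)$ can be replaced by a constant, and what the trade-off becomes when optimal shares may vanish or when $n$ grows.
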